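# ORDER BARRIERS FOR BOUNDED VARIATION REGULARIZATION WITH BOUNDED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded variation denoising becomes a smooth problem on a Hilbert space if the gradient is replaced by a *bounded* linear operator $L$ and the Euclidean norm is smoothed. Radmoser, Scherzer and Schöberl proved a linear rate for the resulting fixed point iteration, in which $L$ enters only through its norm. In this paper we ask how accurate *any* operator of norm $\Lambda$ can be. We work on the unit cube with a fixed regularization parameter $\alpha<1/4$. The error is the energy excess of the exact minimizer, in the worst case over data with values in $[-1/2,1/2]$. In dimension one the optimal error is $\exp(-\Theta(\Lambda^2))$. In every dimension $d\ge2$ it is of order $\Lambda^{-1}$ among families which converge to the gradient on smooth functions. Without this consistency requirement it is still at least of order $\Lambda^{-2}$, and this order is attained for $d=2$. Consequently, for consistent families and $d\geq2$, the best contraction factor which their estimate can give at accuracy $\mathcal E$ is $1-\Theta(\mathcal E^3)$.

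**Key words.** Bounded variation regularization, image denoising, lower bounds, approximation by bounded operators

## 1. Introduction.

A noisy image is a bounded function $z$ which need not have any smoothness. We take $\Omega=(0,1)^d$ and normalize the grey values so that $z$ belongs to
$$\mathcal Z=\{z:\ \|z\|_{L^\infty(\Omega)}\le 1/2\}.$$
*Bounded variation regularization* [16] returns the minimizer $u_z$ of
$$\tfrac12\|u-z\|^2+\alpha J(u),\qquad J(u)=|u|_{BV(\Omega)}. \tag{1.1}$$
Here $\|\cdot\|$ is the $L^2$-norm, and $\|\cdot\|_1$ will be the $L^1$-norm. Throughout, $\alpha\in(0,1/4)$ is fixed. Some restriction of this kind is needed: for $d=1$ and $\alpha\ge1/4$ every $u_z$ is constant.

Dobson and Scherzer [10] replaced (1.1) by
$$f_{L,\beta}(u)=\tfrac12\|u-z\|^2+F(u),\qquad F(u)=\alpha\int_\Omega\sqrt{|Lu|^2+\beta^2}, \tag{1.2}$$
with a bounded linear operator $L:L^2(\Omega)\to L^2(\Omega)^d$. For $\beta>0$, Radmoser, Scherzer and Schöberl [15, Lemmas 4.1 and 4.2] showed that each step of the fixed point iteration of Vogel and Oman [19] multiplies $f_{L,\beta}(u_n)-\min f_{L,\beta}$ by at most $1-\nu$, where
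$$\nu=\Big(1+\frac\alpha\beta\|L\|^2\Big)^{-1}. \tag{1.3}$$
Their cascadic algorithm runs through a family $(L_h)$ which is only required to be *consistent*:
$$\|L_hu-\nabla u\|_1\to0\quad(h\to0)\qquad\text{for every }u\in C^\infty(\overline\Omega). \tag{1.4}$$

This leaves much freedom. The operators may be nonlocal and of infinite rank, and (1.3) charges only for their norm. We study how much can be gained by choosing them well. Accuracy is measured by the quantity which the iteration reduces, evaluated at the image that is actually wanted:
$$\mathcal E(L,\beta)=\sup_{z\in\mathcal Z}\big(f_{L,\beta}(u_z)-\min f_{L,\beta}\big),\qquad \beta\ge0. \tag{1.5}$$
By strong convexity, the minimizers of (1.1) and (1.2) are at most $\sqrt{2\mathcal E}$ apart. With $\Lambda=1+\|L\|$ we prove the following bounds, for all $\beta\ge0$.

| dimension | operators | lower bound for $\mathcal E$ | attained, up to the values of $c,C$ |
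|---|---|---|---|
| $d=1$ | all | $c\exp(-C\Lambda^2)$ | by a consistent family |
| $d\ge2$ | consistent families, $h$ small | $c\Lambda^{-1}$ | for every $d\geq2$ |
| $d\ge2$ | all | $c\Lambda^{-2}$ | for $d=2$ |

Thus an operator norm of order $\sqrt{\log(1/\mathcal E)}$ is necessary and sufficient for signals. For images there are two algebraic barriers, and in the plane condition (1.4) costs exactly one order.

Dimension counting cannot give these lower bounds, since the rank is not restricted. The Lipschitz constant of $F$ cannot give them either: the $1$-Lipschitz penalty $v\mapsto\inf_w(\alpha J(w)+\|v-w\|_1)$ reproduces every $u_z$ exactly. The obstruction is that $F$ is an average of absolute values of affine functionals.

Earlier error estimates concern particular schemes. For finite differences and finite elements we refer to [20, 2, 8, 3, 6]. In particular, first order in the energy is obtained in [8, 6] when the dual solution is Lipschitz, and [6] contains a lower bound for the standard isotropic difference scheme. For nonlocal approximations [4, 1] there are quantitative results in [13, 11], and a second order expansion for strongly convex integrands in [7]. We are not aware of an earlier lower bound valid for all operators of a given norm. The question is a nonlinear relative of Stechkin's problem of approximating differentiation by bounded operators [18].

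Section 2 contains the tools. Section 3 treats $d=1$. The two barriers are proved in Section 4 and shown to be sharp in Section 5. In Section 6 we return to (1.3) and to the $L^2$-distance between the minimizers. For that distance the optimal exponent in dimension $d\ge2$ remains open.

## 2. Optimality Conditions and Test Images.

The letters $c,C$ denote positive constants which depend only on $\alpha$, $d$ and auxiliary functions fixed once and for all. Since $0\le f_{L,\beta}-f_{L,0}\le\alpha\beta$,
$$\mathcal E(L,\beta)\le\mathcal E(L,0)+\alpha\beta . \tag{2.1}$$

We call a pair $(u,q)$ *exact* if $z=u+q\in\mathcal Z$ and $u=u_z$. For $u+q\in\mathcal Z$ this is equivalent to
$$\langle q,v\rangle\le\alpha J(v)\quad\text{for all }v\in L^2(\Omega),\qquad \langle q,u\rangle=\alpha J(u). \tag{2.2}$$
An exact pair satisfies $\int q=0$. Moreover, $|q|\le1$ by the maximum principle, and $\alpha J(u)\le1/8$ by comparison with $0$. For Lipschitz $u$, condition (2.2) holds if $q=-\alpha\operatorname{div}p$, where $p$ is a Lipschitz field with zero normal component on $\partial\Omega$, $|p|\le1$ and $p\cdot\nabla u=|\nabla u|$.

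For $z=u+q$ we have the identity
$$f_{L,\beta}(u)-f_{L,\beta}(v)=\langle q,v-u\rangle-\tfrac12\|v-u\|^2+F(u)-F(v). \tag{2.3}$$
It gives one criterion for upper bounds and one for lower bounds.

LEMMA 2.1. *Let $0\le\delta\le1$. Suppose that for all $v\in L^2(\Omega)$ and all exact pairs $(u,q)$*
$$\|Lv\|_1\le(1+\delta)J(v),\qquad \alpha\|Lv\|_1\ge(1-\delta)\langle q,v\rangle .$$
*Then $\mathcal E(L,0)\le\delta$.*

*Proof.* By (2.2), the right hand side of (2.3) is at most
$$\delta\langle q,v-u\rangle-\tfrac12\|v-u\|^2+2\delta\alpha J(u)\le\delta^2/2+\delta/4. \qquad\square$$

For given $L$ and $\beta$ we write $\mathcal E=\mathcal E(L,\beta)$ and
$$\Delta(u;w)=F(u+w)+F(u-w)-2F(u)\ \ge0 .$$

LEMMA 2.2. *(a) If $(u+w,q)$ and $(u-w,q)$ are exact, then $\Delta(u;w)\le\|w\|^2+2\mathcal E$.*

*(b) If $(u+w,q_+)$ and $(u-w,q_-)$ are exact, then*
$$\Delta(u;2w)\ge\langle q_+-q_-,w\rangle-\|w\|^2-2\mathcal E .$$

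*Proof.* By (2.3), every exact pair $(\bar u,\bar q)$ satisfies
$$F(v)-F(\bar u)\ge\langle \bar q,v-\bar u\rangle-\tfrac12\|v-\bar u\|^2-\mathcal E\qquad\text{for all }v. \tag{2.4}$$
For (a), add the two instances $\bar u=u\pm w$, $v=u$. For (b), add the instances $\bar u=u\pm w$, $v=u\pm2w$, and use $\Delta(u;w)\ge0$. $\square$

Next we write $F$ in scalar form. Equip $X=\Omega\times\mathbb S^d$ with the uniform probability measure. Choose $c_d$ such that $c_d\int|\theta\cdot y|\,d\theta=|y|$ for $y\in\mathbb R^{d+1}$, and set
$$Y(u)(x,\theta)=\alpha c_d\,\theta\cdot(Lu(x),\beta),\qquad Y'(w)(x,\theta)=\alpha c_d\,\theta\cdot(Lw(x),0).$$
Then $F(u)=\int_X|Y(u)|$, and therefore
$$\Delta(u;w)=2\int_X\big(|Y'(w)|-|Y(u)|\big)_+,\qquad \|Y'(w)\|_{L^2(X)}\le C\|L\|\,\|w\|. \tag{2.5}$$

Our test images are perturbations of one ramp. Fix $\ell\in(2\alpha,1/2)$ and an interval $I=(\frac12-r,\frac12+r)$ with closure in $(\ell,1-\ell)$. Let $u_0$ be a smooth nondecreasing function of $x_1$ whose derivative vanishes outside $(\ell,1-\ell)$, such that for some $\sigma>0$
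$$u_0=\sigma(x_1-\tfrac12)\ \text{ for }x_1\in I,\qquad |u_0|\le\min\{\tfrac18,\tfrac12-\tfrac\alpha\ell\}.$$
Put $p_0=\min\{1,x_1/\ell,(1-x_1)/\ell\}\,\mathbf e_1$ and $q_0=-\alpha\operatorname{div}p_0$. Then $(u_0,q_0)$ and $(0,q_0)$ are exact. We shall modify $u_0$ and $p_0$ only in the slab $\Sigma=\{x\in\Omega:x_1\in I\}$. There we keep $|u|\le1/4$ and $|\operatorname{div}p|\le1$, so that the data stay in $\mathcal Z$.

LEMMA 2.3. *If $\|Lu_0-\nabla u_0\|_1\le J(u_0)/2$, then $\mathcal E(L,\beta)\ge c\min\{\beta,1\}$.*

*Proof.* Let $\beta,s>0$. From (2.4) for the pair $(0,q_0)$ we get
$$s\alpha J(u_0)-Cs^2-\mathcal E\le F(su_0)-F(0)\le\tfrac12s\alpha J(u_0)+Cs^2/\beta .$$
Take for $s$ a small multiple of $\min\{\beta,1\}$. $\square$

## 3. Optimal Accuracy in One Dimension.

The penalty must ignore an oscillation which keeps the ramp monotone, and it must react to twice that oscillation. We show that one affine functional can do this efficiently on only a few scales. A similar count of scales gives the logarithmic lower bound for testing whether a list is sorted [12].

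THEOREM 3.1. *(Lower Bound) Let $d=1$. For every bounded $L$ and every $\beta\ge0$,*
$$\mathcal E(L,\beta)\ge c\exp(-C\|L\|^2).$$

*Proof.* Let $w_j$ be the continuous sawtooth function which vanishes outside $I$ and has $2^j$ equal teeth with slopes $\pm\sigma$ in $I$. Then $|w_j|\le\sigma r2^{-j}\le2^{-j}/8$. The functions $u_0\pm w_j$ are nondecreasing, so $(u_0\pm w_j,q_0)$ are exact.

The derivative of $u_0\pm w_j$ vanishes on a set $I_\pm\subset I$ consisting of $2^j$ intervals of length $r2^{-j}$. Hence $(u_0\pm w_j,q_\pm)$ are exact as well, where
$$q_\pm=-\alpha p_\pm',\qquad p_\pm=p_0-\operatorname{dist}(\cdot,\Omega\setminus I_\pm).$$
We compute $\langle q_+-q_-,w_j\rangle=\alpha\int(p_+-p_-)w_j'=\alpha\sigma r^22^{-j-1}$. With $A=Y(u_0)$ and $V_j=Y'(w_j)$, Lemma 2.2 and (2.5) give
$$\int_X(|V_j|-|A|)_+\le4^{-j}+\mathcal E,\qquad \int_X(2|V_j|-|A|)_+\ge c2^{-j}-4^{-j}-\mathcal E .$$

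Let $X_j=\{|A|/2<|V_j|<2|A|\}$. Pointwise,
$$(2|V_j|-|A|)_+\le3(|V_j|-|A|)_++2|V_j|\,1_{X_j}.$$
Consequently there are constants $j_0$ and $c_1>0$ such that
$$\int_{X_j}2^j|V_j|\ge c_1\qquad\text{whenever }j\ge j_0\text{ and }2^j\mathcal E\le c_1 .$$

Suppose that $2^{j_0+N}\mathcal E\le c_1$ for some $N\geq1$, and let $j$ range over $j_0<j\le j_0+N$. At a point of $\bigcup_jX_j$, let $i$ be the largest index for which the point lies in $X_i$. There
$$\sum_j2^j|V_j|1_{X_j}\le2^{i+2}|A|\le 8\cdot2^i|V_i|\le8\Big(\sum_j4^jV_j^2\Big)^{1/2}.$$
Integration and (2.5) yield $c_1N\le C\|L\|\sqrt N$, that is, $N\le C_1\|L\|^2$. So $2^{j_0+N}\mathcal E>c_1$ for $N=\lfloor C_1\|L\|^2\rfloor+1$. $\square$

The bound is attained by spreading the total variation over all dyadic levels, in the spirit of additive multilevel preconditioning [5].

THEOREM 3.2. *(Multilevel Operator) Let $d=1$. There is a consistent family such that, for small $h$,*
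$$\|L_h\|\le C/h,\qquad \mathcal E(L_h,0)\le\exp(-h^{-2}).$$

*Proof.* Let $\Pi_j$ be the orthogonal projection onto the functions which are constant on the dyadic cells of length $2^{-j}$. On each cell let $T_jv$ equal the jump of $\Pi_jv$ at the right endpoint, with $T_jv=0$ on the last cell. Then
$$\|T_jv\|_1=2^{-j}J(\Pi_jv)\le2^{-j}J(v),\qquad\|v-\Pi_jv\|_1\le2^{-j}J(v).$$
For $v_i=(\Pi_i-\Pi_{i-1})v$ we have $T_jv_i=0$ if $i>j$, and $\|T_jv_i\|\le2\cdot2^{(i-j)/2}\|v_i\|$ if $i\le j$. Young's convolution inequality gives
$$\sum_j\|T_jv\|^2\le C\|v\|^2. \tag{3.1}$$

Choose $m$ with $h\le2^{-m}<2h$, and the least $n$ with $2^{-n}\le\alpha\exp(-h^{-2})$. For small $h$ we have $2^{-m}\le\alpha/8$ and $m<n\le Ch^{-2}$. For $m\le j\le n$ put $\lambda_j=1-(2^{-j}-2^{-n})/\alpha\in[\frac12,1]$, and let
$$\rho(v)=\sum_{j=m+1}^n\|T_jv\|_1+\|v-\Pi_nv\|_1\ \le\ 2^{-m}J(v).$$

*Splitting the dual variable.* Let $(u,q)$ be exact and $p(x)=-\alpha^{-1}\int_0^xq$. Then $p(0)=p(1)=0$ and $|p'|\le1/\alpha$. Testing (2.2) with $\pm1_{(0,x)}$ gives $|p|\le1$.

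Let $Q_j$ be the piecewise affine interpolant of $\max\{-\lambda_j,\min\{p,\lambda_j\}\}$ on the mesh of size $2^{-j}$. Truncation is $1$-Lipschitz in $(p,\lambda)$ for the maximum norm. Moreover, $\lambda_j-\lambda_{j-1}=2^{-j}/\alpha$, and $p$ changes by at most $2^{-j}/\alpha$ between adjacent nodes. Hence $|Q_j-Q_{j-1}|\le2^{-j}/\alpha$.

Write $\langle q,\Pi_nv\rangle=-\alpha\int Q_n'v$, telescope, and sum by parts on each level. Since $|q|\le1$, we obtain
$$\langle q,v\rangle\le\alpha\sum_{k}|Q_m(x_k)|\,|s_k|+\rho(v), \tag{3.2}$$
where $s_k$ is the jump of $\Pi_mv$ at the interior node $x_k=k2^{-m}$.

*The operator.* Let $Dv=\lambda_m2^mT_mv$. Let $\Omega_+$ be the union of the first quarters of the level $m$ cells contained in $[0,\alpha/4]$, and let $\Omega_-=\Omega_++2^{-m-2}$. Then $|\Omega_+|\ge\alpha/32$.

Split $\Omega_+$ into $N=n-m+1$ finite unions of intervals, all of equal measure. Transplant the $N$ functions occurring in $\rho(v)$ onto these parts by piecewise affine bijections of constant slope, multiply by $N/(2\alpha|\Omega_+|)$, and extend by zero. This defines a linear operator $H$ with $2\alpha\|Hv\|_1=\rho(v)$. By (3.1), $\|H\|\le C\sqrt N$. Set
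$$L_hv=Dv+Hv-(Hv)(\cdot-2^{-m-2}).$$
Then $\|L_h\|\le C/h$. For smooth $v$ we have $Dv\to v'$ and $Hv\to0$ in $L^1$, so the family is consistent. Furthermore,
$$\|L_hv\|_1\le(\lambda_m+2^{-m}/\alpha)J(v)=(1+2^{-n}/\alpha)J(v).$$

Since $Dv$ is constant on each cell and $|a+b|+|a-b|\ge2|b|$, the integral of $|L_hv|$ over $\Omega_+\cup\Omega_-$ is at least $\rho(v)/\alpha$. Outside this set, the cell ending at $x_k$ contributes $\lambda_m|s_k|$ if $x_k>\alpha/4$, and $\lambda_m|s_k|/2$ otherwise. In the first case $|Q_m(x_k)|\le\lambda_m$. In the second, $|Q_m(x_k)|\le1/4\le\lambda_m/2$. Thus (3.2) gives $\alpha\|L_hv\|_1\ge\langle q,v\rangle$, and Lemma 2.1 applies with $\delta=2^{-n}/\alpha$. $\square$

## 4. Order Barriers.

Now let $d\ge2$. An oscillating change of contrast leaves the level lines fixed, so the penalty must be almost affine along it. If the image is first tilted slightly, the same oscillation bends the level lines, and the penalty must react. We show that these two requirements force $L$ to be large.

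Fix $\phi\in C_c^\infty(\Sigma)$ with $\partial_2\phi\ne0$ at the centre of $\Omega$. Fix $\zeta\in C_c^\infty(-\sigma r,\sigma r)$ with $\zeta(0)\ne0$, so small that for all $\xi\ge1$ the function $g(s)=\xi^{-1}\zeta(s)\sin(\xi s)$ satisfies
$$|g|\le1/(16\xi),\qquad|g'|\le1/2,\qquad|g''|\le C\xi .$$
Define $u_b=u_0+b\phi$ and $w_b=g(u_b)$. The function $w_b$ vanishes outside $\Sigma$. On $X$ we put
$$A_b=Y(u_b),\qquad B=Y'(\phi),\qquad V_b=Y'(w_b),\qquad m_b=\min\{|A_b|,|V_b|\}.$$
Note that $A_{b+a}=A_b+aB$.

LEMMA 4.1. *There are constants $a_0\in(0,1]$ and $\xi_0\ge4$ with the following property. Let $\xi\ge\xi_0$, $a,b\in[0,a_0]$, $0<t\le1/4$ and $t\xi a^2\le a_0^2$. Then for all $L$ and $\beta$*
$$\Delta(u_b;w_b)\le\xi^{-2}+2\mathcal E, \tag{4.1}$$
$$c\,a^2t^2\le3t\xi^{-2}+3\mathcal E+4t\int_Xm_b\,1_{\{|A_b+aB|<2t|A_b|\}} . \tag{4.2}$$

*Proof.* For $|s|\le1$ let $v_s=u_{b+a}+sw_b$. Then
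$$\nabla v_s=(1+sg'(u_b))\nabla u_b+a\nabla\phi .$$
For small $a_0$ we have, in $\Sigma$,
$$\sigma/2\le\partial_1u_b\le2\sigma,\qquad c\le|\nabla v_s|\le C,\qquad|v_s|\le1/4 .$$
Let $p^s=\nabla v_s/|\nabla v_s|$ in $\Sigma$ and $p^s=p_0$ elsewhere. As $p^s=p_0$ outside the support of $\phi$, this field is Lipschitz and has zero normal component on $\partial\Omega$.

In $\Sigma$, the divergence of $p^s$ is $|\nabla v_s|^{-1}$ times the trace of $D^2v_s$ on the hyperplane orthogonal to $\nabla v_s$. We have
$$D^2v_s=sg''(u_b)\,\nabla u_b\otimes\nabla u_b+O(a_0),$$
and the projection of $\nabla u_b$ onto that hyperplane is $O(a)$. Hence $|\operatorname{div}p^s|\le C(|s|\xi a^2+a_0)$. After decreasing $a_0$, the pair $(v_s,q^s)$ with $q^s=-\alpha\operatorname{div}p^s$ is therefore exact whenever $|s|\xi a^2\le a_0^2$.

For $a=0$ the field $p^s$ does not depend on $s$, and Lemma 2.2(a) gives (4.1).

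For general $a$, differentiation in $s$ yields
$$\langle q^t-q^{-t},tw_b\rangle=\alpha t\int_{-t}^t\int_\Sigma\frac{|\nabla v_s\wedge\nabla w_b|^2}{|\nabla v_s|^3}\,dx\,ds ,\qquad \nabla v_s\wedge\nabla w_b=a\sigma g'(u_b)\,\nabla\phi\wedge\mathbf e_1 .$$
If $a_0$ is small, then $|\partial_2\phi|$ and $|\zeta(u_b)|$ are bounded below on a fixed small cube around the centre. Use $u_b$ as the variable on lines parallel to $\mathbf e_1$. This shows that the integral of $g'(u_b)^2$ over that cube is at least $c$ for $\xi\ge\xi_0$. By Lemma 2.2(b),
$$\Delta(u_{b+a};2tw_b)\ge ca^2t^2-t^2\xi^{-2}-2\mathcal E .$$
On the other hand $|V_b|=(|V_b|-|A_b|)_++m_b$, so that
$$(2t|V_b|-|A_b+aB|)_+\le2t(|V_b|-|A_b|)_++2t\,m_b\,1_{\{|A_b+aB|<2t|A_b|\}}.$$
Integrating and using (2.5) and (4.1), we arrive at (4.2). $\square$

The two barriers follow by averaging (4.2), once over $a$ and once over $b$.

THEOREM 4.2. *(Second Order Barrier) Let $d\ge2$. For every bounded $L$ and every $\beta\ge0$,*
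$$\mathcal E(L,\beta)\ge c\,(1+\|L\|)^{-2}.$$

*Proof.* Take $b=0$ and $t=1/\xi$, so that every $a\in[0,a_0]$ is allowed. Fix a point of $X$. If $|A_0+aB|<2t|A_0|$ for some such $a$, then $a_0|B|>|A_0|/2$. The set of these $a$ therefore has length at most $4t|A_0|/|B|\le8ta_0$. Also $\int_Xm_0\le C\|L\|/\xi$ by (2.5). Averaging (4.2) over $a\in[0,a_0]$ gives
$$c\,\xi^{-2}\le3\mathcal E+C(1+\|L\|)\,\xi^{-3}.$$
Choose $\xi=K(1+\|L\|)$ with a large constant $K$. $\square$

The next theorem uses consistency only on two functions, and only up to a fixed tolerance.

THEOREM 4.3. *(First Order Barrier) Let $d\ge2$. There is a constant $\omega_0>0$ such that*
$$\mathcal E(L,\beta)\ge c\,(1+\|L\|)^{-1}$$
*for all $\beta\ge0$ and all bounded $L$ with*
$$\omega:=\|Lu_0-\nabla u_0\|_1+\|L\phi-\nabla\phi\|_1\le\omega_0 .$$
*In particular, the bound holds for every consistent family once $h$ is small.*

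*Proof.* By Lemma 2.3 we may assume $\beta\le1$. Take $t=1/4$ and $a=a_0\xi^{-1/2}$. Then (4.2) implies, for every $b\in[0,a_0]$,
$$c\,\xi^{-1}\le\xi^{-2}+3\mathcal E+\int_Xm_b\,1_{\{|A_b|<2a|B|\}}. \tag{4.3}$$
We split the integral according to whether $x$ belongs to
$$G=\{x\in\Sigma:\ |Lu_0-\nabla u_0|+|L\phi-\nabla\phi|\le\sigma/4\}.$$

*Outside $G$.* Since $|\Sigma\setminus G|\le4\omega/\sigma$ and $\nabla\phi=0$ outside $\Sigma$, we have $\int_{\Omega\setminus G}|L\phi|\le C\omega$. The integrand in (4.3) is at most $2a|B|$. As $A_b=A_0+bB$, it is nonzero only for $b$ in an interval of length $4a$. After averaging over $b$, this part of the integral is at most $Ca^2\omega$.

*Inside $G$.* Fix $b$ and $x\in G$. Put $y=(Lu_b(x),\beta)$ and $\eta=(Lw_b(x),0)$, and let $\eta^\perp$ be the component of $\eta$ orthogonal to $y$. We have $\sigma/4\le|y|\le C$ and $|B|\le C$. So the integrand vanishes unless $|\theta\cdot y|\le Ca$, and these $\theta$ have measure at most $Ca$. For them,
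$$m_b\le Ca\qquad\text{and}\qquad m_b\le C|\theta\cdot\eta|\le C(a|\eta|+|\eta^\perp|).$$
We use the first bound if $|\eta|>1$ and the second otherwise. The integral over $\theta$ is then at most
$$Ca^2|\eta|+Ca|\eta^\perp|\,1_{\{|\eta|\le1\}}.$$
If $|\eta|\le1$, then $|y\pm\eta|-(y\pm\eta)\cdot y/|y|\ge c|\eta^\perp|^2$, and so
$$|y+\eta|+|y-\eta|-2|y|\ge c|\eta^\perp|^2 .$$
By the Cauchy–Schwarz inequality, the contribution of $G$ is at most $Ca^2\|L\|/\xi+Ca\,\Delta(u_b;w_b)^{1/2}$.

Now average (4.3) over $b$, insert (4.1) and multiply by $\xi$:
$$c\le C\Big(\omega+\frac{1+\|L\|}{\xi}+\xi\mathcal E+\sqrt{\xi^{-1}+\xi\mathcal E}\Big).$$
For small $\omega_0$ and $\xi=K(1+\|L\|)$ with $K$ large, this bounds $\xi\mathcal E$ below by a positive constant. $\square$

## 5. Sharpness of the Barriers.

For a function $v$ on $\Omega$, let $\tilde v$ be its extension to $\mathbb R^d/(2\mathbb Z)^d$ which is even in each variable. The reflection creates no jumps, so $\tilde v$ has total variation $2^dJ(v)$.

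First order is reached by mollification, a standard device in this subject [20], provided that the discarded part is penalized too.

THEOREM 5.1. *(First Order) For every $d$ there is a consistent family with $\|L_h\|\le C/h$ and $\mathcal E(L_h,0)\le h/\alpha$ for $0<h\le\alpha$.*

*Proof.* Let $M_hv$ be the convolution of $\tilde v$ with a standard radial mollifier of radius $h$. Then $J(M_hv)\le J(v)$, $\|v-M_hv\|_1\le hJ(v)$ and $\|\nabla M_hv\|\le C\|v\|/h$. With $x=(x_1,x')$ define
$$L_hv(x)=\begin{cases}\dfrac1{1-h}(\nabla M_hv)\Big(\dfrac{x_1}{1-h},x'\Big),&x_1<1-h,\\[2mm] \dfrac1{\alpha h}(v-M_hv)\Big(\dfrac{1-x_1}h,x'\Big)\mathbf e_1,&x_1>1-h.\end{cases}$$
Then $\|L_h\|\le C/h$. For smooth $v$, the functions $L_hv$ are uniformly bounded and converge pointwise to $\nabla v$. Finally,
$$\alpha\|L_hv\|_1=\alpha J(M_hv)+\|v-M_hv\|_1 .$$
This is at most $(\alpha+h)J(v)$. By (2.2) and $|q|\le1$, it is at least $\langle q,v\rangle$ for every exact pair. Apply Lemma 2.1. $\square$

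For second order we must give up (1.4). Let $d=2$, and write $B_R$ for the open disc of radius $R$ centred at $0$. Fix a smooth radial kernel $k$ which is positive in $B_1$, vanishes elsewhere, and satisfies $\int k(y)|y_1|\,dy=1$. We use a nonlocal total variation of the type considered in [4, 1], and first study it at unit scale.

Let $\mu>0$ be small and let $\mathbb T$ be a flat square torus of side at least $8/\mu$. Put
$$D_yv=v(\cdot+y)-v,\qquad\mathcal N(v)=\int_{\mathbb T}\int k(y)|D_yv(x)|\,dy\,dx,\qquad P(E)=\mathcal N(1_E).$$
We call $E\subset\mathbb T$ *$\mu$-minimal* if $P(E)\le P(E')+\mu|E\triangle E'|$ for all measurable $E'$. Sets are identified with their periodic lifts to the plane.

The next lemma adapts the translation argument of Savin and Valdinoci [17], in the form given to it by Cinti, Serra and Valdinoci [9].

LEMMA 5.2. *Let $E_n$ be rigid motions of $\mu_n$-minimal sets, with $\mu_n\to0$. Then a subsequence converges in $L^1_{\rm loc}$ to a half-plane, to $\emptyset$ or to $\mathbb R^2$.*

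*Proof.* Let $E$ be $\mu$-minimal and $\chi=1_E$. Comparison with $E\setminus B_R$ gives $\int_{B_R}\int k|D_y\chi|\le CR$ for $1\le R\le2/\mu$. From now on let $R=\mu^{-1/3}$. Splitting a translation into four equal steps, and using $k\ge c$ on $B_{1/2}$, we get
$$\int_{B_{R+2}}\int_{|y|\le2}|D_y\chi|\,dy\,dx\le CR . \tag{5.1}$$

Fix an integer $\varrho\geq1$, a vector $b$ with $|b|\le2\varrho$, and a cutoff $\psi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$. For small $\mu$ and $|s|\le1$, the map $\Psi_s(x)=x+s\psi(x/R)b$ defines a diffeomorphism of $\mathbb T$. By a change of variables,
$$P(\Psi_sE)=\iint K_s(x,x')\,|\chi(x)-\chi(x')|,\qquad K_s=k(\Psi_sx-\Psi_sx')\det D\Psi_s(x)\det D\Psi_s(x').$$
The derivative $\partial_s^2K_s$ is bounded by $C_\varrho R^{-2}$. It vanishes unless $x\in B_{R+2}$ and $|x-x'|\le2$. With $E^\pm=\Psi_{\pm1}E$, estimate (5.1) thus gives
$$P(E^+)+P(E^-)\le2P(E)+C_\varrho/R .$$
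Each of $P(E^-)$, $P(E\cup E^+)$ and $P(E\cap E^+)$ is at least $P(E)-\pi\mu R^2$. Therefore
$$4\int_{E\setminus E^+}\int_{E^+\setminus E}k(x-x')=P(E)+P(E^+)-P(E\cup E^+)-P(E\cap E^+)\le C_\varrho\mu^{1/3}.$$
In $B_{\varrho+1}$ we have $E^+=E+b$. It follows that
$$\int k(y)\int_{B_\varrho}(D_y\chi(x))_-\,(D_y\chi(x-b))_+\,dx\,dy\le C_\varrho\mu^{1/3}.$$
Integrate over $|b|\le2\varrho$. With $m_\pm(y)=\int_{B_\varrho}(D_y\chi)_\pm$, we obtain $\int k\,m_+m_-\le C_\varrho\mu^{1/3}$.

Along a subsequence of $E_n$, therefore, $\min\{m_+(y),m_-(y)\}\to0$ for all $\varrho$ and almost all $y\in B_1$. Since $|m_+-m_-|=|\int_{B_\varrho}D_y\chi|\le C\varrho|y|$, we have for these $y$
$$\limsup_n\|D_y\chi_n\|_{L^1(B_\varrho)}\le C\varrho|y| .$$
So in $L^1(B_\varrho)$ the function $\chi_n$ is asymptotically within $C\varrho\tau$ of its moving average over discs of radius $\tau<1$. For fixed $\tau$ these averages are equi-Lipschitz. Hence a further subsequence converges in $L^1_{\rm loc}$ to an indicator function $\chi$.

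For almost every $y\in B_1$, and by continuity for all of them, $D_y\chi$ has one sign on $\mathbb R^2$. Thus the two closed, mutually antipodal sets of directions $\{\theta:\pm\partial_\theta\chi\ge0\}$ cover the circle, and so they intersect. Consequently $\chi$ is constant in one direction and monotone in the orthogonal one. $\square$

We now replace $E$ by the result of one thresholding step, as in [14].

LEMMA 5.3. *Let $\mu$ be small and let $E$ be $\mu$-minimal. Then there is a set $\hat E\subset\mathbb T$ with a smooth, possibly empty boundary $\Gamma$ of length $|\Gamma|$ such that*
$$|E\triangle\hat E|\le C\mu|\Gamma|,\qquad P(E)\ge(1-C\mu^2)|\Gamma| .$$

*Proof.* Put $\chi=1_E$, $W=k*(2\chi-1)$, $\hat E=\{W>0\}$ and $\Gamma=\{W=0\}$. For $S\subset E$,
$$-\mu|S|\le P(E\setminus S)-P(E)=2\int_SW-2\int_S\int_Sk(x-x') .$$
So $W\ge-\mu/2$ almost everywhere in $E$. Likewise $W\le\mu/2$ almost everywhere outside $E$. Hence $E\triangle\hat E\subset\{|W|\le\mu\}$ up to a null set.

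*Local structure.* Let $k_0(s)=k(s,0)$ and $W_\infty(x_2)=k*\operatorname{sgn}(x_2)$. The function $W_\infty$ vanishes only at $0$, and $W_\infty'(0)=2\int k_0>0$. Take a point with $|W|\le\mu$ as the origin. By Lemma 5.2, after a rotation $W$ is $o(1)$-close to $W_\infty$ in $C^2(B_6)$ as $\mu\to0$, uniformly in the set and in the point. Indeed, $W(0)\to0$ excludes all limits except half-planes whose boundary contains $0$.

By the implicit function theorem, $\Gamma$ is a smooth compact curve and $\{|W|\le\mu\}$ lies within distance $C\mu$ of it. In tangent coordinates at any point of $\Gamma$, the following hold inside $(-3,3)^2$:
$$\hat E=\{x_2>\gamma(x_1)\},\qquad \{|W|\le\mu\}\subset\{|x_2-\gamma(x_1)|\le C\mu\},$$
where $\gamma(0)=\gamma'(0)=0$ and $\|\gamma\|_{C^2}=o(1)$. Put $\varphi=\chi-1_{\hat E}$. Then $\int_{x+B_2}|\varphi|\le C\mu$ for $x\in\Gamma$. Integration along $\Gamma$ gives $\|\varphi\|_1\le C\mu|\Gamma|$, which is the first assertion.

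*Curvature.* We claim that the maximal absolute curvature $\kappa$ of $\Gamma$ is at most $C\mu$. Otherwise there is a sequence with $\mu\to0$ and $\mu=o(\kappa)$. By the local structure, $\kappa\to0$. Use tangent coordinates at a point of maximal curvature, so that $|\gamma''(0)|=\kappa$ and $|\gamma''|\le(1+o(1))\kappa$. Near $0$,
$$W(x)=W_\infty(x_2)-2\int\!\!\int_0^{\gamma(s)}k(x_1-s,x_2-\tau)\,d\tau\,ds+2(k*\varphi)(x).$$
Since $\kappa^2+\mu=o(\kappa)$, this gives
$$0=W(0)=-2\int k_0\gamma+o(\kappa),\qquad\partial_1^2W(0)=-2\int k_0\gamma''+o(\kappa),\qquad\partial_2W(0)=2\int k_0+o(1).$$
Differentiating $W(s,\gamma(s))=0$ twice yields $\partial_1^2W(0)+\gamma''(0)\partial_2W(0)=0$. Thus $\bar\gamma=\gamma/\gamma''(0)$ satisfies
$$|\bar\gamma''|\le1+o(1),\qquad\int k_0(1-\bar\gamma'')\to0,\qquad\int k_0\bar\gamma\to0 .$$
The first two relations force $\bar\gamma''\to1$ in $L^1(-1,1)$, so $\bar\gamma\to s^2/2$ uniformly there. This contradicts the third, and the claim follows.

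*Energy.* Expanding the quadratic expression $P(E)=2\int\chi\,k*(1-\chi)$, we find
$$P(\hat E)=P(E)+2\int\varphi\,(W-k*\varphi)\le P(E)+C\mu^2|\Gamma|,$$
because $W$ and $k*\varphi$ are $O(\mu)$ where $\varphi\ne0$.

Let $n$ be the normal of $\Gamma$ and let $|y|\le1$. By the curvature bound, $|\gamma(s)|\le C_2\mu s^2$ in all tangent coordinates. Suppose that $x\in\Gamma$, $|y\cdot n(x)|>C_2\mu|y|$ and $0<\tau<1$. Then the segment from $x-\tau y$ to $x+(1-\tau)y$ meets $\Gamma$ only at $x$, and it crosses there. So $(x,\tau)\mapsto x-\tau y$ is injective on these pairs, has Jacobian $|y\cdot n|$, and takes values in $\{|D_y1_{\hat E}|=1\}$. Hence
$$P(\hat E)\ge\int_\Gamma\int k(y)\,|y\cdot n|\,1_{\{|y\cdot n|>C_2\mu|y|\}}\,dy\ge(1-C\mu^2)|\Gamma| . \qquad\square$$

THEOREM 5.4. *(Second Order) Let $d=2$. For small $h$ there are operators with $\|L_h\|\le C/h$ and $\mathcal E(L_h,0)\le Ch^2$.*

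*Proof.* Identify $\Omega$ with $\Omega\times B_1$, carrying normalized Lebesgue measure, by an isomorphism of probability spaces. Set
$$L_hv(x,y)=\pi h^{-1}k(y)\big(\tilde v(x+hy)-\tilde v(x)\big)\,\mathbf e_1 .$$
Then $\|L_h\|\le C/h$. The inequality $\int|D_{hy}\tilde v|\le h\int|y\cdot D\tilde v|$ and the normalization of $k$ give $\|L_hv\|_1\le J(v)$. By Lemma 2.1 it remains to show that $\langle q,v\rangle\le(1+Ch^2)\alpha\|L_hv\|_1$ for exact pairs.

Let $\mu=h/\alpha$, let $\mathbb T$ have side $2/h\ge8/\mu$, and put $\bar q(x)=\mu\,\tilde q(hx)$. Then $|\bar q|\le\mu$. Applying (2.2) on the four reflected squares gives $\int\bar qv\le|v|_{BV(\mathbb T)}$ for all $v$. After rescaling, it suffices to prove
$$\int_{\mathbb T}\bar qv\le(1+C\mu^2)\,\mathcal N(v). \tag{5.2}$$

For $\lambda\ge1$, the convex continuous functional $\lambda\mathcal N(v)-\int\bar qv$ has a minimizer in $\{0\le v\le1\}$. By the layer cake formula, almost every superlevel set $E$ of this minimizer, at a level in $(0,1)$, minimizes $\lambda P(E)-\int_E\bar q$ among all sets. Such an $E$ is $\mu$-minimal. By Lemma 5.3,
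$$\int_E\bar q\le\int_{\hat E}\bar q+C\mu^2|\Gamma|\le(1+C\mu^2)|\Gamma|\le(1+C_3\mu^2)P(E),$$
with $C_3$ independent of $\lambda$. For $\lambda=1+C_3\mu^2$ the minimum is therefore nonnegative. This is (5.2) for indicator functions. Since $\int\bar q=0$, the layer cake formula extends it to all $v$. $\square$

For $d\ge3$ and arbitrary operators, our results leave the optimal error between the orders $\Lambda^{-2}$ and $\Lambda^{-1}$.

## 6. Convergence Rates.

We can now say how large the constant (1.3) can be made at a given accuracy, in the setting of [15].

THEOREM 6.1. *(Optimal Rate Constant) Let $(L_h)$ be consistent, let $\beta_h>0$, and suppose that $\mathcal E_h=\mathcal E(L_h,\beta_h)\to0$. Then, for small $h$, the constant (1.3) satisfies*
$$\nu_h\le C\,\frac{\mathcal E_h}{\log(1/\mathcal E_h)}\quad(d=1),\qquad\qquad\nu_h\le C\,\mathcal E_h^{\,3}\quad(d\ge2).$$
*In every dimension there is such a family for which the reverse inequality holds with another constant.*

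*Proof.* Lemma 2.3 gives $\beta_h\le C\mathcal E_h$. For $d=1$, Theorem 3.1 gives $\|L_h\|^2\ge c\log(1/\mathcal E_h)$. For $d\ge2$, Theorem 4.3 gives $\|L_h\|\ge c/\mathcal E_h$. Insert these bounds into $\nu_h\le\beta_h/(\alpha\|L_h\|^2)$.

For the converse, take Theorem 3.2 with $\beta_h=\exp(-h^{-2})$ if $d=1$, and Theorem 5.1 with $\beta_h=h$ if $d\geq2$. In both cases $\nu_h\ge c\beta_hh^2$, and $\mathcal E_h\le C\beta_h$ by (2.1). $\square$

In particular, the condition $\alpha\|L_h\|^2/\beta\le2$ of [15, Theorem 4.3] cannot be maintained along a consistent cascade with fixed $\alpha$ and $\mathcal E_h\to0$. Theorem 6.1 concerns the guaranteed factor $1-\nu$. It is not a lower bound for the number of steps which the iteration actually takes.

Finally, let $\varepsilon(L,\beta)$ be the supremum over $z\in\mathcal Z$ of the $L^2$-distance between the minimizers of (1.1) and (1.2). Let $\varepsilon_d(\Lambda)$ be its infimum over $\|L\|\le\Lambda$ and $\beta\ge0$. The contrast between signals and images persists for this distance.

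THEOREM 6.2. *(Error of the Minimizers) For large $\Lambda$,*
$$\exp(-C\Lambda^2)\le\varepsilon_1(\Lambda)\le\exp(-c\Lambda^2),\qquad\quad c\Lambda^{-3}\le\varepsilon_d(\Lambda)\le C\Lambda^{-1/2}\quad(d\ge2).$$
*Moreover, $\varepsilon_2(\Lambda)\le C\Lambda^{-1}$.*

*Proof.* Strong convexity gives $\varepsilon^2\le2\mathcal E$. Identity (2.3) and $\|q\|\le1$ give $\mathcal E\le(1+\alpha\|L\|)\varepsilon$. Now apply Theorems 3.1 and 4.2 for the lower bounds, and Theorems 3.2, 5.1 and 5.4 for the upper bounds. $\square$
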